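# EF21 with a Heavy Ball: No Stepsize Rule Removes the Cost of Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error feedback with heavy ball momentum (EF21-HB) was introduced by Fatkhullin et al. (2025). They showed that it finds an $\varepsilon$-stationary point of a smooth nonconvex function in $O\big((\frac1\alpha+\frac1{1-\eta})\varepsilon^{-2}\big)$ rounds, where $\alpha$ is the compression parameter and $\eta$ is the momentum. Existing oracle lower bounds do not involve $\eta$, so the second term could have been an artifact of the small constant stepsize in their analysis. We prove that the bound is optimal even for adaptive nonnegative stepsizes computed deterministically from all past function values and gradients. Under the Polyak–Łojasiewicz (PŁ) condition, where that work gives no rate for EF21-HB, the complexity is $\Theta\big(\kappa(\frac1\alpha+\frac1{1-\eta})\log\frac1\varepsilon\big)$. Both statements follow from matching bounds for every horizon and every nondecreasing momentum schedule. The bounds also cover Nesterov's momentum and, to our knowledge, the lower bounds are new even without compression.

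**Keywords:** error feedback, momentum, lower bounds, adaptive stepsizes.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$

where the smooth, possibly nonconvex loss $f_i$ is held by client $i$. Clients send their messages to a server through a *contractive compressor*. This is a possibly random map $\mathcal C$ that satisfies, for some $\alpha\in(0,1]$,

$$\mathbb E\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2\qquad\text{for all }x.\tag{1}$$

The EF21 method (Richtárik et al., 2021) reaches $\mathbb E\|\nabla f\|^2\le\varepsilon^2$ in $O(\frac1{\alpha\varepsilon^2})$ rounds with any such compressor. Fatkhullin et al. (2025) developed six extensions of it. One of them, EF21-HB, adds the momentum of Polyak (1964) and has the guarantee

$$T=O\left(\frac{L\Delta}{\varepsilon^2}\Big(\frac1\alpha+\frac1{1-\eta}\Big)\right),\tag{2}$$

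where $L$ is a smoothness constant and $\Delta$ bounds the initial suboptimality. The earlier analysis of Xie et al. (2020) contained the product of $1/\alpha$ and $1/(1-\eta)$. The bound (2) reduces this product to a sum.

The term $1/\alpha$ is known to be necessary (Huang et al., 2022), but the status of the other term is less clear. The proof of (2) uses a constant stepsize of order at most $(1-\eta)^2/L$. On strongly convex quadratics the heavy ball tolerates much larger steps, and then the condition number and $1/(1-\eta)$ at worst add. Moreover, momentum is usually run with warm-up, normalization or another adaptive rule. We ask whether any choice of stepsizes improves (2).

## 2 Contributions

We show that no nonnegative stepsize rule based deterministically on the observed history improves (2) as $\varepsilon\to0$. Table 1 summarizes the case of constant momentum.

**Table 1.** Rounds needed for an $\varepsilon$-stationary point (NC) or for suboptimality $\varepsilon$ (PŁ), for small $\varepsilon$. Factors $L\Delta$ and $\log(\Delta/\varepsilon)$ are omitted, and $\kappa$ is the PŁ condition number.

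| Citation | Applies to | Compl. (NC) | Compl. (PŁ) |
|---|---|---|---|
| Fatkhullin et al. (2025) | EF21-HB, constant stepsize | $O\big((\frac1\alpha+\frac1{1-\eta})\varepsilon^{-2}\big)$ | N/A |
| Carmon et al. (2020); Yue et al. (2023) | first-order methods | $\Omega(\varepsilon^{-2})$ | $\Omega(\kappa)$ |
| Huang et al. (2022) | zero-respecting compressed methods, $n\ge2$ | $\Omega(\frac1\alpha\varepsilon^{-2})$ | N/A |
| **This work** | EF21-HB, best stepsize rule, any $n$ | $\Theta\big((\frac1\alpha+\frac1{1-\eta})\varepsilon^{-2}\big)$ | $\Theta\big((\frac1\alpha+\frac1{1-\eta})\kappa\big)$ |

**⋄ Adaptive stepsizes.** The lower bound covers predetermined schedules, normalized and clipped steps, Polyak-type steps and AdaGrad-norm steps. It holds on the whole span of the observed gradients, so averaging the iterates does not help.

**⋄ Momentum schedules.** One explicit quantity $Q_T$ determines the best guarantee after $T$ rounds. It is $\Theta(L\Delta/Q_T)$ for the squared gradient norm. Under the PŁ condition it is $\Delta e^{-\Theta(Q_T/\kappa)}$ for the suboptimality, up to a factor of two. If the momentum tends to one at rate $1/t$, then $Q_T$ is logarithmic in $T$ and exponentially many rounds are needed.

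**⋄ A PŁ extension lemma.** Smooth first-order data that satisfy the PŁ inequality at finitely many points extend to a globally PŁ function in one more dimension, with only constant losses. This tool does not depend on the algorithm.

## 3 Notations

Norms are Euclidean, and $\operatorname{cone}\{\cdot\}$ is the set of nonnegative linear combinations. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^{\inf}=\inf f$. Constants hidden in $O,\Omega,\Theta$ are absolute unless stated otherwise.

A family of triples $(x,\varphi,h)$, each consisting of a point, a value and a gradient, is *$\Lambda$-compatible* if every ordered pair of triples satisfies

$$\|h'-h\|\le\Lambda\|x'-x\|,\qquad|\varphi'-\varphi-\langle h,x'-x\rangle|\le\Lambda\|x'-x\|^2.$$

## 4 Methods

Algorithm 1 with constant parameters and the heavy ball option is EF21-HB. We use the initialization for which (2) is stated.

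> **Algorithm 1** (EF21-HB with variable parameters)
>
> **Input:** $x^0$; $g_i^0=\nabla f_i(x^0)$; $v^0=g^0=\nabla f(x^0)$; momentum schedule $\eta_1,\eta_2,\ldots\in(0,1]$.
>
> For $t=0,\dots,T-1$:
> 1. The server sets $\hat v^t=v^t$ (heavy ball) or $\hat v^t=\eta_{t+1}v^t+g^t$ (Nesterov).
> 2. It chooses $\gamma_t\ge0$ and broadcasts $x^{t+1}=x^t-\gamma_t\hat v^t$.
> 3. Client $i$ sets $g_i^{t+1}=g_i^t+\mathcal C(\nabla f_i(x^{t+1})-g_i^t)$ and sends the increment.
> 4. The server sets $g^{t+1}=\frac1n\sum_ig_i^{t+1}$ and $v^{t+1}=\eta_{t+1}v^t+g^{t+1}$.

**⋄ Stepsize rules.** A *stepsize rule* computes $\gamma_t\ge0$ as a deterministic function of $x^s$, $f_i(x^s)$, $\nabla f_i(x^s)$ and $g_i^s$ for all $i$ and all $s\le t$. It may also use $T$, the momentum schedule and all problem constants, including $f^{\inf}$.

**⋄ The effective number of rounds.** Define $q_0=1$ and $1/q_t=1+\eta_t/q_{t-1}$. The normalized buffer $m^t:=q_tv^t$ satisfies

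$$m^t=(1-q_t)m^{t-1}+q_tg^t,\tag{3}$$

so $q_t$ is the share of the newest estimate in the buffer. Put

$$\theta_0:=1,\qquad\theta_t:=\min\{\alpha,q_t\}\quad(t\ge1),\qquad Q_T:=\sum_{t=0}^{T-1}\theta_t.$$

Let $\hat q_t=q_t$ for the heavy ball option and $\hat q_t=q_{t+1}$ for the Nesterov option. Then $\hat m^t:=\hat q_t\hat v^t$ equals $m^t$ or $(1-q_{t+1})m^t+q_{t+1}g^t$, respectively.

## 5 Theoretical Results

### 5.1 Assumptions

**Assumption 1** (Smoothness). Each $f_i$ is $L_i$-smooth, $\frac1n\sum_iL_i^2\le L^2$, and $f(x^0)-f^{\inf}\le\Delta$.

**Assumption 2** (PŁ). The function $f$ attains its minimum, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^{\inf})$ for all $x$, where $0<\mu\le L$. We write $\kappa=L/\mu$.

**Assumption 3** (Schedule). If $\alpha\le1/2$, then $(\eta_t)$ is nondecreasing. For the Nesterov option, $\eta_t\ge1/2$ for all $t$.

Assumption 3 is used only for the lower bound. It places no restriction on the uncompressed heavy ball.

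### 5.2 Main results

**Theorem 1** (Lower bound). *There is an absolute constant $C$ with the following property. Fix $n,T\ge1$, $L,\Delta>0$, $\alpha\in(0,1]$, either option of Algorithm 1, a schedule satisfying Assumption 3, and a stepsize rule. Let $\mathcal C(x)=\alpha x$ if $\alpha\le1/2$, and $\mathcal C(x)=x$ otherwise. Both maps satisfy (1).*

*For every $\kappa\ge C$ there is an $L$-smooth function $f$ on $\mathbb R^{2T+3}$, with $\min f=0$, $f(0)=\Delta$ and PŁ constant $\mu=L/\kappa$, such that the run from $x^0=0$ with $f_1=\dots=f_n=f$ satisfies*

$$f(x)\ge\frac\Delta2\exp\Big(-\frac{CQ_T}{\kappa}\Big)\qquad\text{for all }x\in\operatorname{span}\{\nabla f(x^0),\dots,\nabla f(x^T)\}.\tag{4}$$

*This span contains $x^0,\dots,x^T$. For the choice $\kappa=CQ_T$, every point of the span satisfies*

$$\|\nabla f(x)\|^2\ge\frac{L\Delta}{eCQ_T}.\tag{5}$$

**Theorem 2** (Matching upper bound). *Let Assumption 1 hold and let $\mathcal C$ satisfy (1). For any schedule and either option, take $\gamma_t=\theta_t\hat q_t/(10L)$. Let $\hat x=x^t$ with probability $\theta_t/Q_T$ for $0\le t<T$. Then*

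$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{20L\Delta}{Q_T}.$$

*If Assumption 2 also holds, then $\mathbb Ef(x^T)-f^{\inf}\le\Delta\exp(-Q_T/(10\kappa))$.*

By *complexity* we mean the least $T$ for which some stepsize rule guarantees the target accuracy in expectation for all admissible losses and compressors. The output may be any, possibly random, affine combination of the iterates.

**Corollary 3.** *Let Assumption 3 hold. In the nonconvex case put $X=L\Delta/\varepsilon^2$. In the PŁ case assume $\kappa\ge C$ and $\varepsilon\le\Delta/4$, and put $X=\kappa\log(\Delta/\varepsilon)$.*

*(i) If $\eta_t\equiv\eta<1$ and $X\ge C'\log\frac2{1-\eta}$ for a suitable absolute constant $C'$, the complexity is*

$$\Theta\left(X\Big(\frac1\alpha+\frac1{1-\eta}\Big)\right).$$

*(ii) If $\eta_t\ge t/(t+a)$ for some $a\ge0$ and $X$ is large enough, the complexity is $\alpha^{-1}e^{\Theta(X)}$, with constants depending only on $a$.*

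**Discussion and comparison to prior work.**

- Corollary 3(i) shows that (2) is tight. Momentum leaves the order of the complexity of EF21 unchanged exactly when $1-\eta=\Omega(\alpha)$. Beyond that point it costs a factor of order $\alpha/(1-\eta)$.

- The earlier lower bounds in Table 1 apply to classes that contain methods without momentum, so they cannot depend on $\eta$. The tight analyses of EF21 by Berg Thomsen et al. (2025, 2026) concern strongly convex problems without momentum.

- The closest negative results for the heavy ball limit its acceleration on convex problems. They treat constant parameters (Lessard et al., 2016; Goujaud et al., 2025; Hernanz, 2026) or predetermined schedules (Ma and Zhang, 2026). Sahu et al. (2026) prove a momentum penalty for tracking a moving optimum under a stepsize cap. Theorem 1 gives an unbounded slowdown relative to gradient descent on a fixed objective, with exact gradients and no cap.

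- Theorem 2 uses standard ideas. Stepsizes proportional to the averaging weight appear in Ghadimi et al. (2020), and similar error recursions appear in Fatkhullin et al. (2023). Continuous-time PŁ rates are due to Apidopoulos et al. (2022). Our main contribution is Theorem 1.

- The momentum penalty also occurs with Top-$k$ for every $k\ge6$ (Remark 10).

### 5.3 Proof sketches

We use a resisting oracle (Nemirovski and Yudin, 1983) and interpolate its answers afterwards, in the spirit of Drori and Shamir (2020). Planar rotations also underlie the examples of Goujaud et al. (2025) and Hernanz (2026). Powell (1977) observed, for the Fletcher–Reeves method, that a direction with long memory can remain nearly orthogonal to the gradient.

**Progress requires growth of the buffer.** For the uncompressed heavy ball with constant momentum, $u^t=\eta^{-t}v^t$ is a weighted sum of gradients. While the iterate moves, the adversary rotates the gradient within a plane, away from $u$, until the two are orthogonal. Any decrease of $f$ during this rotation is paid for by an increase in the in-plane component of $u$ perpendicular to the gradient. Adding the gradient to $u$ cannot reduce that component, whatever the stepsizes are.

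When $\|u\|$ has grown by a fixed factor, the adversary moves to a new plane. Each such stage lowers $f$ by only $O(\|\nabla f\|^2/L)$, and there are $O(Q_T)$ stages.

**The answers are consistent.** In a plane that has been left, $u$ stays in a fixed quadrant forever. These components carry the iterate away from its past, so the answers can be interpolated by a smooth function.

**Enforcing the PŁ condition.** We add one coordinate along which the function decreases, and cancel this slope at the query points. Near those points the original gradient is already large.

## Conclusion

The momentum term in the complexity of EF21-HB is necessary, and under the PŁ condition it multiplies the condition number. Our lower bound does not cover randomized rules or line searches that evaluate $f$ at additional trial points. Its dimension grows with the horizon, and its constants are large and not optimized.

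## Appendix A. The Adversary

We work with a class of methods that contains the runs considered in Theorem 1, as Appendix C verifies.

**Definition 4.** An *accumulating method* starts from $x^0=0$ and $u^0=y^0=\nabla f(x^0)$, and iterates

$$x^{t+1}=x^t-\tau_t\hat u^t,\qquad\hat u^t=u^t+c_ty^t,$$

$$y^{t+1}\in\operatorname{cone}\{y^t,u^t,\nabla f(x^{t+1})\},\qquad u^{t+1}=u^t+y^{t+1}.$$

Here $\tau_t\ge0$, $c_t\in[0,2]$ and $y^{t+1}$ are determined by the values and gradients received before they are used.

The coefficient $c_t$ is needed only for Nesterov's momentum.

### A.1 Construction

Fix $N\ge5$. Write $\mathbb R^{2T+3}=\mathcal H\times\mathbb R$, where $\mathcal H=\mathbb C^{T+1}$ carries the real inner product and has complex basis $e_0,\dots,e_T$. We call the $j$-th complex coordinate *plane $j$*, and write $u_{<k}$ for the projection of $u$ onto planes $0,\dots,k-1$. All vectors in this appendix lie in $\mathcal H$.

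Parametrize the polygonal path of the iterates by arclength. Thus $s_0=0$, $s_{t+1}=s_t+\|x^{t+1}-x^t\|$ and $x(s_t)=x^t$. On $[s_t,s_{t+1})$ let $u(s),y(s),\hat u(s)$ equal $u^t,y^t,\hat u^t$, so that $x'=-\hat u/\|\hat u\|$.

As the path is traversed, the adversary builds continuous functions $h(s)$ and $\varphi(s)$. It answers the query $x^t$ with the value $\varphi^t=\varphi(s_t)$ and the gradient $h^t=h(s_t)$.

**Gradients.** Each plane $j$ has a unit complex number $\nu_j$, initially $1$. Let $\rho_0=\sqrt{\Delta/N}$ and $h(0)=\rho_0e_0$. Stage $k\ge1$ begins at arclength $\sigma_k$, with $\sigma_1=0$. At that moment put

$$U_k=\|u(\sigma_k)\|,\qquad\rho_k=\sqrt{\varphi(\sigma_k)/N}.$$

The stage has two parts.

1. *Handover.* For $0\le\xi\le1$, set $h(\sigma_k+\xi\rho_{k-1})=(1-\xi)\rho_{k-1}\nu_{k-1}e_{k-1}+\xi\rho_ke_k$.
2. *Spin.* Set $h=\rho_k\nu_ke_k$. Here $\nu_k'=\mathrm i\nu_k/\rho_k$ while $\operatorname{Re}(\bar u_k\nu_k)>0$, and $\nu_k'=0$ otherwise.

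The stage ends at the first $s\ge\sigma_k+\rho_{k-1}$ with $\|u(s)\|^2\ge\frac{37}{36}U_k^2$. This point is $\sigma_{k+1}$. The construction stops at $s_T$, and $K$ denotes the number of stages with $\sigma_k<s_T$. A stage is *quiet* if its spin has positive length.

**Values.** Let $\varphi(0)=\Delta$ and $\varphi'=\langle h,x'\rangle+\omega$, where the correction $\omega$ vanishes outside spins. To define it inside spins, let $P$ be the intersection of a step $[s_t,s_{t+1})$ with the spin of stage $k$. Set $\omega=0$ on the first $\rho_k|y_k^t|/U_k$ units of length of $P$, and $\omega=c_t\langle h,y^t\rangle/\|\hat u^t\|$ on the rest. If all $c_t$ vanish, then $\omega\equiv0$.

By continuity, the answer at $x^t$ depends only on the steps already taken. The construction requires $\hat u\ne0$, $\varphi>0$ and $K\le T$. Lemmas 5 and 6 establish these facts inductively along the path.

### A.2 Progress in one stage

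For $|\nu|=1$ define the quadrant

$$S(\nu)=\{z\in\mathbb C:\operatorname{Re}(\bar z\nu)\ge0,\ \operatorname{Im}(\bar z\nu)\ge0\}.$$

It contains $\nu$, and any two of its elements have nonnegative inner product.

**Lemma 5.** *At all times, both before and after each update, every plane $j$ satisfies*

$$u_j\in S(\nu_j),\qquad y_j\in\operatorname{cone}\{u_j,\nu_j\}\subseteq S(\nu_j),\qquad h_j\in\operatorname{cone}\{\nu_j\}.$$

*Proof.* The last inclusion holds by construction, and the others hold initially.

At an update, the inclusions give $y_j^+=a u_j+b\nu_j$ with $a,b\ge0$. Hence

$$u_j^+=(1+a)u_j+b\nu_j\in S(\nu_j),\qquad y_j^+=\frac{a u_j^++b\nu_j}{1+a}.$$

Between updates, $u_j$ and $y_j$ are fixed. If $\nu_j$ rotates, then $u_j\ne0$, and the counterclockwise angle from $u_j$ to $\nu_j$ increases but stops at $\pi/2$. So $u_j$ stays in $S(\nu_j)$, and $\operatorname{cone}\{u_j,\nu_j\}$ only grows. ∎

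We record three consequences.

First, $u$, $y$ and $h$ have pairwise nonnegative inner products. Therefore $\omega\ge0$, $\varphi$ is nonincreasing and $\|\hat u\|\ge\|u\|$. With $u^{-1}=0$ we also have

$$|u_j^t|^2\ge|u_j^{t-1}|^2+|y_j^t|^2.\tag{6}$$

In particular, $\|u\|$ is positive and nondecreasing, and $|\hat u_j|\le3|u_j|$.

Second, $U_{k+1}^2\ge\frac{37}{36}U_k^2$. At most one stage therefore begins during each step, so $K\le T$. Since $\log\frac{37}{36}\ge\frac2{73}$,

$$\#\{\text{stages beginning during steps }t,\dots,t'\}\le1+73\log\frac{\|u^{t'}\|}{\|u^t\|}.\tag{7}$$

Third, $u(\sigma_k)$ and $y(\sigma_k)$ are supported on planes below $k$, and throughout stage $k$ the vectors $u$ and $y$ are supported on planes up to $k$. By (6), $\|u_{<k}\|\ge U_k$ during the stage. Throughout a quiet stage, including its handover, monotonicity gives $\|u\|^2<\frac{37}{36}U_k^2$. Thus in a quiet stage

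$$|u_k|\le\frac{U_k}6,\qquad|\hat u_k|\le\frac{U_k}2,\qquad U_k\le\|\hat u\|\le4U_k,\qquad\sum_t|y_k^t|^2\le\frac{U_k^2}{36}.\tag{8}$$

The sum is over the steps that meet the spin, and its bound follows by telescoping (6).

**Lemma 6.** *On $[0,s_T]$ we have*

$$\varphi\ge\Delta e^{-5K/N},\qquad\frac\varphi{2N}\le\|h\|^2\le\frac{4\varphi}N,\qquad\|h\|\le\rho_0.$$

*Proof.* Since $\varphi$ is nonincreasing, $\rho_k\le\rho_{k-1}$. Assume inductively that $\rho_{k-1}^2\le2\rho_k^2$. This holds for $k=1$ because $\rho_1=\rho_0$.

The handover has length at most $\rho_{k-1}$, and $\|h\|\le\rho_{k-1}$ on it. It lowers $\varphi$ by at most $\rho_{k-1}^2\le2\rho_k^2$.

For the spin, let $J=\operatorname{Im}(\bar u_k\nu_k)$. By Lemma 5 and (8), $0\le J\le U_k/6$, and updates cannot decrease $J$. Between updates, $J'=\operatorname{Re}(\bar u_k\nu_k)/\rho_k$, where both sides vanish when $\nu_k$ is at rest. Hence

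$$\int_{\rm spin}\frac{\langle h,u\rangle}{\|\hat u\|}\,ds=\int_{\rm spin}\frac{\rho_k^2J'}{\|\hat u\|}\,ds\le\frac{\rho_k^2}6.$$

The remaining part of $-\varphi'$ is $c_t\langle h,y^t\rangle/\|\hat u^t\|-\omega$. During step $t$ it is at most $2\rho_k|y_k^t|/U_k$, and it is nonzero on a length of at most $\rho_k|y_k^t|/U_k$. By (8), its total integral is at most $\rho_k^2/18$.

Stage $k$ therefore lowers $\varphi$ by at most $\frac52\rho_k^2$. Throughout the stage,

$$\varphi\ge\Big(1-\frac5{2N}\Big)\varphi(\sigma_k)\ge\tfrac12\varphi(\sigma_k).$$

This gives $\rho_k^2\le2\rho_{k+1}^2$ and completes the induction. The first claim follows from $1-z\ge e^{-2z}$ on $[0,\frac12]$. The other two follow from $\rho_k^2/2\le\|h\|^2\le\rho_{k-1}^2\le2\rho_k^2$, which holds during stage $k$. ∎

### A.3 Consistency of the answers

Fix $0\le a\le b\le s_T$. Let $I_k$ be the part of $[a,b]$ in stage $k$, and let $\ell_k$ be its length, with $\ell_k=0$ for $k\notin\{1,\dots,K\}$. Put $D=\|x(b)-x(a)\|$.

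**Lemma 7.** $\sum_k\ell_k^2\le64D^2$.

*Proof.* Let $\mathcal K=\prod_jS(\nu_j)$, using the final values of the $\nu_j$. Any two vectors of this convex cone have nonnegative inner product. During stage $k$, the numbers $\nu_0,\dots,\nu_{k-1}$ already have their final values. So does $\nu_k$ if the stage is not quiet.

We claim that

$$\int_{I_k}\frac{\hat u}{\|\hat u\|}\,ds=p_k+r_ke_k,\qquad p_k\in\mathcal K,\qquad\|p_k\|\ge\frac{\ell_k}4,\qquad|r_k|\le\frac{\|p_k\|}2.$$

*Quiet stage.* Take $p_k=\int_{I_k}\hat u_{<k}/\|\hat u\|\,ds$ and $r_k=\int_{I_k}\hat u_k/\|\hat u\|\,ds$. By Lemma 5, both $u(\sigma_k)$ and $\hat u_{<k}(s)-u(\sigma_k)$ lie in $\mathcal K$. So $p_k\in\mathcal K$ and $\langle\hat u_{<k}(s),u(\sigma_k)\rangle\ge U_k^2$. It follows that $\|p_k\|\ge\int_{I_k}U_k/\|\hat u\|\,ds$. Both bounds now follow from (8).

*Other stages.* Take $r_k=0$. The stage consists of a handover only, so $\hat u(s)$ lies in the cone generated by

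$$u(\sigma_k),\qquad y(\sigma_k),\qquad\nu_{k-1}e_{k-1},\qquad e_k.$$

All four vectors belong to $\mathcal K$. Normalize the nonzero ones to unit vectors $z_i$ and put $z=\sum_iz_i$, so that $\|z\|\le4$. If $\hat u=\sum_i\xi_iz_i$ with $\xi_i\ge0$, then $\langle\hat u,z\rangle\ge\sum_i\xi_i\ge\|\hat u\|$. Integrating gives $\|p_k\|\ge\ell_k/4$, which proves the claim.

The $p_k$ have nonnegative inner products and the vectors $r_ke_k$ are orthogonal. Therefore

$$D\ge\Big\|\sum_kp_k\Big\|-\Big(\sum_k|r_k|^2\Big)^{1/2}\ge\frac12\Big(\sum_k\|p_k\|^2\Big)^{1/2}\ge\frac18\Big(\sum_k\ell_k^2\Big)^{1/2}.\qquad∎$$

**Lemma 8.** *The triples $(x^t,\varphi^t,h^t)$, $0\le t\le T$, are $400$-compatible.*

*Proof.* Take $a=s_t$ and $b=s_{t'}$ with $t\le t'$. Let $\lambda_j=\ell_j+\ell_{j+1}$. By Lemma 7, $\sum_j\lambda_j^2\le256D^2$.

The coordinate $h_j$ changes only during stages $j$ and $j+1$, and $|h_j'|\le1$. Hence $\|h(b)-h(a)\|\le16D$.

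The coordinate $x_j$ does not move before stage $j$, so $|x_j(s)-x_j(a)|\le\lambda_j$ on $I_j\cup I_{j+1}$. Integration by parts gives

$$\Big|\int_a^b\langle h,x'\rangle\,ds-\langle h(b),x(b)-x(a)\rangle\Big|=\Big|\int_a^b\langle h'(s),x(s)-x(a)\rangle\,ds\Big|\le\sum_j\lambda_j^2\le256D^2.$$

Replacing $h(b)$ by $h(a)$ costs at most $16D^2$.

It remains to bound the integral of $\omega$. If $\omega$ is nonzero somewhere on one of the intervals $P$ from the construction, then $|P|\ge\rho_k|y_k|/U_k$, and so $\omega\le2|P|$ on $P$. Since $a$ and $b$ are endpoints of steps, each $P$ lies either inside $[a,b]$ or outside its interior. Thus

$$0\le\int_a^b\omega\,ds\le2\sum_{P\subseteq[a,b]}|P|^2\le2\sum_k\ell_k^2\le128D^2.$$

The three errors sum to $400D^2$. ∎

## Appendix B. Extension to a PŁ Function

The square of a function whose gradient norm is bounded below satisfies the PŁ inequality; compare Example 2.1 of Apidopoulos et al. (2022). We combine this fact with a local correction.

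**Lemma 9.** *Let $(x^t,\varphi^t,h^t)$ be a finite $\Lambda$-compatible family in $\mathbb R^d$ with $\varphi^t>0$ and $\mu_0\varphi^t\le\|h^t\|^2\le\Lambda\varphi^t$, where $\mu_0>0$. Then there is a $67\Lambda$-smooth function $f$ on $\mathbb R^{d+1}$, with $\min f=0$ and PŁ constant $\mu_0/320000$, such that*

$$f(x^t,0)=\varphi^t,\qquad\nabla f(x^t,0)=(h^t,0),\qquad f(x,0)\ge\tfrac12\min_t\varphi^t\quad\text{for all }x\in\mathbb R^d.$$

*Proof.* Dividing the values, the gradients and $\mu_0$ by $\Lambda$, we may assume $\Lambda=1$. Then $\mu_0\le1$. Lemma 11 gives a $5$-smooth interpolant $F$ with $F\ge\frac12\min_t\varphi^t>0$.

*Step 1: a PŁ function with the right values.* Put $\beta=\sqrt{\mu_0}/800$ and define

$$R(x,w)=\sqrt{F(x)+\beta^2w^2},\qquad G=R-2\beta w,\qquad f_0=G^2.$$

The function $R^2$ is positive and $5$-smooth, so $\|\nabla(R^2)\|^2\le10R^2$, that is, $\|\nabla R\|^2\le\frac52$. The gradient of $R$ is locally Lipschitz, and almost everywhere

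$$\|\nabla^2R\|=\Big\|\frac{\nabla^2(R^2)}{2R}-\frac{\nabla R\,\nabla R^\top}R\Big\|\le\frac5R.$$

Since $\|\nabla G\|\le4$ and $|G|\le3R$, we get $\|\nabla^2f_0\|\le32+30$ almost everywhere. So $f_0$ is $62$-smooth.

Moreover, $\partial_wG\le-\beta$. Hence $\|\nabla f_0\|^2\ge4\beta^2f_0$, and $f_0(x,\cdot)$ has a zero for every $x$. Finally, $f_0(x,0)=F(x)$, and at $z^t=(x^t,0)$ the gradient of $f_0$ is $(h^t,-4\beta\sqrt{\varphi^t})$.

*Step 2: removing the extra slope.* Let $B_t$ be the open ball of radius $\|h^t\|/200$ around $z^t$. Prescribe the value $0$ and the gradient $(0,4\beta\sqrt{\varphi^t})$ at each $z^t$. Prescribe the value $0$ and the gradient $0$ at every point outside $\bigcup_tB_t$. We check that this family is $1$-compatible.

For two centers, the inner products in the definition vanish. Since $R$ is $2$-Lipschitz, the gradients differ by at most $8\beta\|z^t-z^{t'}\|$. For a center $z^t$ and an outside point $z$, all the conditions follow from

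$$4\beta\sqrt{\varphi^t}=\frac{\sqrt{\mu_0\varphi^t}}{200}\le\frac{\|h^t\|}{200}\le\|z-z^t\|.$$

For two outside points there is nothing to check.

Let $F_1$ be a $5$-smooth interpolant of this family, given by Lemma 11, and set $f=f_0+F_1$. Then $f$ is $67$-smooth and has the required values and gradients at the $z^t$.

*Step 3: verification.* Outside the balls, $f=f_0$ and $\nabla f=\nabla f_0$. On $B_t$, smoothness gives

$$\|\nabla f\|\ge\tfrac12\|h^t\|,\qquad|f-\varphi^t|\le\tfrac12\|h^t\|^2\le\tfrac12\varphi^t.$$

So on $B_t$ we have $f\ge\varphi^t/2$ and $\|\nabla f\|^2\ge\mu_0f/6$.

Consequently $f\ge0$ and $\|\nabla f\|^2\ge4\beta^2f$ everywhere, and $f(\cdot,0)\ge\frac12\min_t\varphi^t$. For $x$ far from the data, the zero of $f_0(x,\cdot)$ lies outside the balls, so $\min f=0$. The PŁ constant is $2\beta^2=\mu_0/320000$. ∎

## Appendix C. Proof of Theorem 1

Let $L_*=67\cdot400$, $C_*=640000L_*$ and $C=2640C_*$. Both compressors in the theorem are linear. Multiplying $f$ by a positive constant and dividing the stepsizes by it therefore leaves the iterates unchanged, and we may assume $L=L_*$. Put $N=\kappa/C_*\ge5$.

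We show that Algorithm 1 is an accumulating method, and that against the adversary it satisfies $K\le528Q_T$.

**Case 1: $\alpha>1/2$.** Here $g^t=h^t$. Since $\eta_j>0$, the product $\Pi_t=\prod_{j=1}^t(1-q_j)$ is positive. By (3), the vectors

$$u^t=m^t/\Pi_t,\qquad y^t=q_th^t/\Pi_t$$

satisfy Definition 4. We have $c_t=0$ for the heavy ball option and $c_t=1/\eta_{t+1}\le2$ for the Nesterov option.

Split the steps $0,\dots,T-1$ into blocks, starting a new block whenever $q_t>1/2$. Step $0$ starts a block because $q_0=1$. Consider a block $t,\dots,t'$.

Lemma 5 gives $\langle u^{t-1},h^t\rangle\ge0$, so $\|m^t\|\ge q_t\|h^t\|\ge\|h^t\|/2$. By Lemma 6 and the monotonicity of $\varphi$, every later gradient has norm at most $\sqrt8\|h^t\|\le6\|m^t\|$. Hence (3) gives $\|m^{t'}\|\le6\|m^t\|$, and

$$\frac{\|u^{t'}\|}{\|u^t\|}\le6\exp\Big(2\sum_{j=t+1}^{t'}q_j\Big).$$

By (7), the number of stages beginning in the block is at most

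$$132+146\sum_{j=t+1}^{t'}q_j\le264\sum_{j=t}^{t'}q_j.$$

Summing over the blocks and using $q_j\le2\theta_j$ gives $K\le528Q_T$.

**Case 2: $\alpha\le1/2$.** Here $g^{t+1}=(1-\alpha)g^t+\alpha h^{t+1}$. Since $(\eta_t)$ is nondecreasing, induction shows that $(q_t)$ is nonincreasing. For $t\ge0$ put

$$r_t=\min\{1,\alpha/q_t\},\qquad a_t=\frac{1-\max\{\alpha,q_t\}}{q_t}\ge0.$$

The sequence $(r_t)$ is nondecreasing, and $r_0=\alpha$. Let $z^0=m^0$, and for $t\ge1$ let

$$z^t=m^t-(1-\theta_t)m^{t-1}=q_t\big(g^t-(1-r_t)m^{t-1}\big).$$

We claim that

$$(1-\alpha)g^t=(1-r_t)m^t+a_tz^t.\tag{9}$$

For $t=0$ this holds because $g^0=m^0$ and $a_0=0$. If $q_t\le\alpha$, it holds because $r_t=1$ and $z^t=q_tg^t$. In the remaining case, (3) and $q_tr_t=\alpha$ give

$$(1-\alpha)g^t-(1-r_t)m^t=(1-q_t)\big(g^t-(1-r_t)m^{t-1}\big)=a_tz^t.$$

It follows from (9) that

$$z^{t+1}=q_{t+1}\big(a_tz^t+(r_{t+1}-r_t)m^t+\alpha h^{t+1}\big)\in\operatorname{cone}\{z^t,m^t,h^{t+1}\}.$$

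With $\Pi_t=\prod_{j=1}^t(1-\theta_j)$, the vectors $u^t=m^t/\Pi_t$ and $y^t=z^t/\Pi_t$ therefore obey the updates of Definition 4. The heavy ball option has $c_t=0$.

For the Nesterov option, (9) gives

$$(1-\alpha)\hat m^t=\big(1-\alpha-q_{t+1}(r_t-\alpha)\big)m^t+q_{t+1}a_tz^t.$$

Here $q_{t+1}(r_t-\alpha)\le\min\{\alpha,q_t\}-\alpha q_t\le\alpha(1-\alpha)$, so the first coefficient is at least $(1-\alpha)^2$. The second is at most $q_ta_t\le1-\alpha$. Thus $\hat m^t$ is a positive multiple of $u^t+c_ty^t$ with $0\le c_t\le1/(1-\alpha)\le2$.

Each $m^t$ is a convex combination of past gradients, so $\|m^t\|\le\rho_0=\|u^0\|$ by Lemma 6. Since $\theta_j\le1/2$ for $j\ge1$, we get $\|u^{T-1}\|\le e^{2(Q_T-1)}\|u^0\|$. Now (7) gives $K\le146Q_T$.

**Conclusion.** By Lemmas 6 and 8, the answers satisfy the hypotheses of Lemma 9 with $\Lambda=400$ and $\mu_0=1/(2N)$. We obtain an $L$-smooth function $f$ with $\min f=0$, $f(0)=\Delta$ and PŁ constant $1/(640000N)=L/\kappa$.

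The stepsize rule is deterministic, so by induction the run on $f$ coincides with the run against the adversary. All observed gradients lie in $\mathcal H\times\{0\}$, and on this hyperplane

$$f\ge\frac\Delta2e^{-5K/N}\ge\frac\Delta2e^{-CQ_T/\kappa}.$$

This proves (4). For $\kappa=CQ_T\ge C$, the PŁ inequality then gives (5). ∎

**Remark 10.** Each $h^t$ has at most three nonzero real coordinates, so Top-$k$ with $k\ge6$ transmits $h^{t+1}-h^t$ exactly. Case 1 therefore applies to Top-$k$ in any dimension $d\ge2T+3$, with the extra coordinates left unused. It gives (4) and (5) with $\sum_{t<T}q_t$ in place of $Q_T$.

## Appendix D. Upper Bound and Complexity

**Proof of Theorem 2.** The step is $x^{t+1}-x^t=-\frac{\theta_t}{10L}\hat m^t$. Put $M_t=\mathbb E\|\hat m^t\|^2$ and $\delta_t=\mathbb Ef(x^t)-f^{\inf}$. Let $V_0=0$, and for $t\ge1$ let

$$V_t=\max\Big\{\frac2n\sum_i\mathbb E\|g_i^{t-1}-\nabla f_i(x^t)\|^2,\ \ \mathbb E\|m^{t-1}-\nabla f(x^t)\|^2\Big\}.$$

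By (1), (3) and Jensen's inequality,

$$\frac2n\sum_i\mathbb E\|g_i^t-\nabla f_i(x^t)\|^2\le(1-\alpha)V_t,\qquad\mathbb E\|m^t-\nabla f(x^t)\|^2\le\Big(1-\frac{q_t}2\Big)V_t.$$

Both bounds are at most $(1-\theta_t/2)V_t$. This includes $t=0$, where all terms vanish. They also imply $\mathbb E\|\hat m^t-\nabla f(x^t)\|^2\le V_t$.

Young's inequality with parameter $\theta_t/4$ and Assumption 1 give

$$V_{t+1}\le\Big(1+\frac{\theta_t}4\Big)\Big(1-\frac{\theta_t}2\Big)V_t+\frac{10L^2}{\theta_t}\mathbb E\|x^{t+1}-x^t\|^2\le\Big(1-\frac{\theta_t}4\Big)V_t+\frac{\theta_t}{10}M_t.$$

The $L$-smoothness of $f$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$\delta_{t+1}\le\delta_t-\frac{\theta_t}{20L}\Big(\mathbb E\|\nabla f(x^t)\|^2+\frac9{10}M_t-V_t\Big).$$

Hence $\Psi_t=\delta_t+\frac2{5L}V_t$ satisfies $\Psi_0\le\Delta$ and

$$\Psi_{t+1}\le\Psi_t-\frac{\theta_t}{20L}\big(\mathbb E\|\nabla f(x^t)\|^2+V_t\big).$$

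Summing over $t$ proves the first claim. Under Assumption 2 the last bracket is at least $2\mu\Psi_t$. So $\Psi_{t+1}\le(1-\frac{\theta_t}{10\kappa})\Psi_t$, which proves the second claim. ∎

**Proof of Corollary 3.** By Theorems 1 and 2, there are absolute constants $C_1,C_2>0$ such that $Q_T\ge C_1X$ is necessary and $Q_T\ge C_2X$ is sufficient.

(i) Here $1/q_t=\sum_{j=0}^t\eta^j\ge(t+1)\eta^{t/2}$, by the AM–GM inequality. Therefore

$$0\le q_t-(1-\eta)=\eta^{t+1}q_t\le\frac{\eta^{(t+1)/2}}{t+1}.$$

The right-hand side sums to $\log\frac1{1-\sqrt\eta}\le\log\frac2{1-\eta}$. With $\theta=\min\{\alpha,1-\eta\}$ we obtain

$$\theta T\le Q_T\le\theta T+1+\log\frac2{1-\eta}.$$

For $C'$ large enough, the last two terms total at most $C_1X/2$. The complexity is therefore $\Theta(X/\theta)$, as claimed.

(ii) Induction gives $\frac1{t+1}\le q_t\le\frac{a+1}{t+a+1}$. Thus $\theta_t=\Theta(\frac\alpha{1+\alpha t})$ for $t\ge1$, and $Q_T=\Theta(\log(2+\alpha T))$, with constants depending on $a$. Solving $Q_T=\Theta(X)$ for $T$ proves the claim. ∎

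## Appendix E. Useful Lemma

We use the extension theorem of Wells (1973) and Le Gruyer (2009), in the explicit form of Azagra et al. (2018).

**Extension theorem.** *Suppose that every ordered pair in a nonempty, possibly infinite, family of triples in $\mathbb R^d$ satisfies*

$$\varphi'\le\varphi+\tfrac12\langle h+h',x'-x\rangle+\tfrac M4\|x'-x\|^2-\tfrac1{4M}\|h'-h\|^2.\tag{10}$$

*Let $\psi(z)=\inf_{(x,\varphi,h)}\{\varphi+\langle h,z-x\rangle+\frac M2\|z-x\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then*

$$F=\operatorname{conv}\big(\psi+\tfrac M2\|\cdot\|^2\big)-\tfrac M2\|\cdot\|^2$$

*is $M$-smooth, and $F(x)=\varphi$ and $\nabla F(x)=h$ for every triple.*

**Lemma 11.** *Every $\Lambda$-compatible family has a $5\Lambda$-smooth interpolant $F$ with $F\ge\inf\{\varphi-\|h\|^2/(10\Lambda)\}$, where the infimum is over the family.*

*Proof.* Let $D=\|x'-x\|$. Averaging the value conditions for the two orderings of a pair gives

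$$\varphi'-\varphi-\tfrac12\langle h+h',x'-x\rangle\le\Lambda D^2.$$

For $M=5\Lambda$, the last two terms of (10) sum to at least $(\frac54-\frac1{20})\Lambda D^2\ge\Lambda D^2$. So (10) holds.

Let $b$ be the infimum in the statement, which we may assume is finite. Minimizing each paraboloid shows that $\psi\ge b$. Thus $b+\frac M2\|\cdot\|^2$ is a convex minorant of $\psi+\frac M2\|\cdot\|^2$, and $F\ge b$. ∎
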